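\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Sharp Average Age Guarantees for Static and Hybrid Restart Rules in Intermittent Status Updating with I.I.D.\ Attempts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batteryless node builds each status update over several power cycles, and after each outage it either resumes the update or starts a new one. The decision that minimizes average age of information (AoI) generally depends on the age at the receiver. We determine the worst-case price of ignoring that age. Attempts to deliver an update are assumed i.i.d.\ with finite second moments. Within an attempt, the number of operations, their durations and the node's observations may have any joint law. We prove that the least average AoI of \emph{static} rules, which treat all attempts alike, is at most twice the minimum over all causal policies. For a chain of independent operations with continuously distributed durations, the best static rule is a fixed deadline before each operation. For one sensing and one transmission operation under Poisson energy arrivals, we prove that a hybrid rule which only counts recharges, and needs no clock, is within the golden ratio $(1+\sqrt5)/2$ of the minimum. Both constants are best possible in that two-operation model.
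\end{abstract}

\section{Introduction}

An intermittently powered sensor runs one operation per recharge, and its data grows stale during the outages in between \cite{lucia}. Whenever it wakes up, it must weigh the work already invested in the stored packet against the freshness of a new sample. Runtimes such as Mayfly \cite{mayfly} settle this with fixed expiration times, which rely on special hardware to keep time through outages \cite{clocks}. We ask how close such simple rules come to the minimum average age of information (AoI) \cite{kaul}, and how much the clock contributes.

Ozel \cite{ozel} formulated the problem for one sensing and one transmission operation. He proved that a fixed threshold on the packet's age minimizes average \emph{peak} AoI, and \cite{rafiee} extends this to retransmissions. For average AoI, \cite{ozel} expects the optimal rule to be nonstationary. It proposes hybrid rules, which discard a prescribed number of packets before applying a threshold, and evaluates them numerically. It gives no bound on their distance from the optimum.

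Fixed restart times are exactly optimal for mean completion time \cite{luby} and for average peak AoI at a preemptive server \cite{champati}. Average AoI is different, since it can pay to postpone an update while the receiver is fresh \cite{sun}. Rules based on packet age are evaluated for this criterion in \cite{kam,arafa,akar}. For a server that can idle and preempt at any time, \cite{li1,li2} show that constant preemption thresholds are optimal under exponential service, and \cite{li1} computes the age-dependent optimum numerically for other laws. The closest approximation guarantee that we know is in \cite{banerjee}: a threshold policy is within a factor $3/2$ of optimal for multi-packet updates with Bernoulli energy arrivals and i.i.d.\ erasures. Our guarantees allow general laws for the operation times, and the first one also allows arbitrary information about the progress of an update.

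We assume that attempts are i.i.d.\ with finite second moments, that operations are non-preemptive, and that the node does not idle. We prove the following.
\begin{itemize}
\item Static rules lose at most a factor $2$ against all causal policies (Theorem~\ref{thm1}). Thus an optimization over a single attempt determines the minimum average AoI to within this factor.
\item For a chain of independent operations with continuously distributed durations, the best static rule consists of fixed deadlines (Theorem~\ref{thm2}).
\item In the model of \cite{ozel}, hybrid rules lose at most a factor $\varphi=(1+\sqrt5)/2$, even if the threshold is removed and the node has no clock (Theorem~\ref{thm3}).
\end{itemize}
One family of instances of the model in \cite{ozel} shows that neither $2$ nor $\varphi$ can be lowered. On that family, the peak-optimal threshold loses an unbounded factor.

A factor $2$ is also known for stationary randomized scheduling in slotted networks \cite{kadota}, where it follows from matching the delivery rates of the optimal policy. Here, matching the rate can cost a factor $3$ (Section~\ref{disc}). We instead turn the optimality condition of the best static rule into a lower bound for every causal policy. The last step of that argument is the usual verification inequality of average-cost dynamic programming \cite{puterman}.

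\section{System Model}

An \emph{attempt} begins when sensing is activated, and this instant is the time stamp of its packet. If the attempt is never abandoned, it passes checkpoints at elapsed times
\[
0\le Z_1\le Z_2\le\dots\le Z_\nu ,
\]
and the packet is delivered at $Z_\nu$. Let $\mathcal F_k$ be what the node knows about the attempt at checkpoint $k$. The times $Z_k$ are adapted to $(\mathcal F_k)$, and $\nu$ is a finite stopping time. Each checkpoint $k<\nu$ is a wake-up, at which the node either proceeds or discards the packet and immediately begins a new attempt. A delivery is followed by an outage of length $I_0$ and then by a new attempt.

Attempts, including their observations, are i.i.d. The outages $I_0$ are i.i.d.\ and independent of the attempts. We assume
\begin{align}\label{assume}
\E[Z_1]>0,\qquad \E[Z_\nu^2]<\infty,\qquad \E[I_0^2]<\infty ,
\end{align}
and write $\iota=\E[I_0]$. We call such a specification a \emph{program}. The durations within an attempt may be dependent and their number may be random, as with the retransmissions under feedback in \cite{rafiee}. Two special cases will be used.
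\begin{itemize}
\item In a \emph{chain}, $\nu=n\ge2$ is constant and $Z_1$ has no atoms. Each increment $Z_{k+1}-Z_k$ has positive mean and is independent of $\mathcal F_k$.
\item In the \emph{two-operation model} of \cite{ozel}, $\nu=2$, $Z_1=A=C+I$ and $Z_2=A+T$. The sensing time $C$ and the transmission time $T$ have general laws. The outages $I$ and $I_0$ are exponential with mean $\iota=1/\lambda$. All four variables are independent, and $T$ is independent of $\mathcal F_1$.
\end{itemize}
For the two-operation model, we put $D=T+I_0$ and
\begin{align*}
\mu&=\E[A], & v&=\E[A^2]/\mu, & \tau&=\E[T],\\
d&=\E[D], & s&=\E[D^2], & \eta&=s-vd .
\end{align*}

A \emph{rule} $\sigma$ is a possibly randomized stopping time with $1\le\sigma\le\nu$. It determines
\[
R=Z_\sigma,\quad \chi=\mathbf 1\{\sigma=\nu\},\quad p=\E[\chi],\quad L=R+\chi I_0 .
\]
Here $R$ is the time until delivery or discarding, $p$ is the delivery probability, and $L$ is the time until the next attempt begins. A \emph{causal policy} selects a rule for each attempt as a function of the entire past. This covers every non-anticipating way of making the decisions. A \emph{static} policy applies the same rule to every attempt, with independent randomization.

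The AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the time stamp of the last delivered packet. The first attempt begins at time $0$ with $\Delta(0)=0$. The average AoI of a policy is
\[
\delta=\liminf_{t\to\infty}\frac1t\,\E\int_0^t\Delta(r)\,dr ,
\]
and $\Delta^*$ is its infimum over causal policies. Our lower bounds therefore hold under the $\limsup$ definition as well. The policies that we construct are renewal policies. For these the limit exists and equals \cite{ozel}
\begin{align}\label{renewal}
\E[S]+\frac{\E[Y^2]}{2\E[Y]},
\end{align}
where $Y$ is the time between deliveries and $S$ is the age of a packet on delivery.

Suppose that an attempt begins when the AoI is $x$. The area under $\Delta$ until the next attempt begins is $xR+L^2/2$, whether or not the packet is delivered. The AoI at the start of the next attempt is
\begin{align}\label{next}
x'=(1-\chi)x+L .
\end{align}
We index these quantities by the attempt number $j$. Let $N$ be the number of attempts begun in $[0,t]$, and define
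\[
t'=\sum_{j\le N}L_j,\qquad \mathcal A=\sum_{j\le N}\Big(x_jR_j+\frac{L_j^2}{2}\Big).
\]
The event $\{j\le N\}$ is decided before attempt $j$ begins. In expectations of such sums, each term can therefore be replaced by its conditional mean given the past. The next lemma lets us work with whole attempts.

\begin{Lemma}\label{lem1}
For a causal policy with $\delta<\infty$, there is a sequence $t\to\infty$ along which $\E[\mathcal A]=\delta t+o(t)$, $\E[t']=t+o(t)$, $\E[L_N]=o(t)$ and $\E[x_{N+1}]=o(t)$.
\end{Lemma}
\begin{Proof}
Each attempt lasts at least its own $Z_1$, so $\E[N]=O(t)$ by the elementary renewal theorem. Let $\bar L=Z_\nu+I_0$. For every $a>0$,
\[
\E[L_N^2]\le a^2+\E[N]\,\E\big[\bar L^2\mathbf 1\{\bar L>a\}\big].
\]
Hence $\E[L_N^2]=o(t)$ by (\ref{assume}). Choose a sequence that attains the $\liminf$. Since $\Delta(t)^2\le2\int_0^t\Delta$, we have $\E[\Delta(t)^2]=O(t)$ along it. The claims follow from the Cauchy--Schwarz inequality and the bounds $t\le t'\le t+L_N$, $x_{N+1}\le\Delta(t)+L_N$ and
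\[
0\le\mathcal A-\int_0^t\Delta\le\Delta(t)L_N+L_N^2/2 .
\]
\end{Proof}

\section{Average AoI Under Static Rules}

Fix a rule with $p>0$. Let $U$ be the sum of the times $R$ up to and including the first delivery, and let $\ell=\E[R\,|\,\chi=1]$. We have $U=R+(1-\chi)U'$, where $U'$ is an independent copy of $U$. Therefore
\begin{align}\label{moments}
\E[U]=m\triangleq\frac{\E[R]}{p},\quad \E[U^2]=\frac{\E[R^2]}{p}+2m(m-\ell).
\end{align}
Put $Q=\E[L^2]/(2p)$, and note that $\E[L]/p=m+\iota$. Substituting $Y=I_0+U$ and $\E[S]=\ell$ in (\ref{renewal}) gives the average AoI of the static policy:
\begin{align}\label{static}
G(\sigma)=m+\frac{Q}{m+\iota}=\frac{\E[R]}{p}+\frac{\E[L^2]}{2\E[L]} .
\end{align}
Let $G=\inf_\sigma G(\sigma)$. It is finite because the rule $\sigma=\nu$ is available, and it is at least $\E[Z_1]>0$. Our main result is the following.

\begin{Theorem}\label{thm1}
For every program, that is, under the i.i.d.\ assumption and (\ref{assume}),
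\[
\Delta^*\le G\le2\Delta^* .
\]
The constant $2$ cannot be lowered, even for the two-operation model.
\end{Theorem}
\begin{Proof}
The first inequality holds because static policies are causal. Sharpness is shown in Section~\ref{example}. We prove the second inequality in three steps.

\emph{Step 1: An inequality satisfied by every rule.} Mixing two rules at random averages their values of $\E[R]$, $\E[L^2]$ and $p$. Hence the pairs $(m,Q)$ of rules with $p>0$ form a convex set. By (\ref{static}), the function
\[
\Psi(m,Q)=Q+(m-G)(m+\iota)
\]
is nonnegative on the closure of this set.

Take rules $\sigma_i$ with $G(\sigma_i)\to G$. Their pairs are bounded by (\ref{static}). Passing to a subsequence, they converge to a point $(m_*,Q_*)$ with $m_*>0$ and $\Psi(m_*,Q_*)=0$. The derivative of $\Psi$ at this minimizer, in the direction of any pair $(m,Q)$ of the set, is nonnegative:
\[
Q-Q_*+(2m_*+\iota-G)(m-m_*)\ge0 .
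\]
Define
\begin{align}\label{wK}
w=G-2m_*-\iota,\qquad K=m_*^2+G\iota .
\end{align}
The equation $\Psi(m_*,Q_*)=0$ reads $Q_*-wm_*=K$. Thus $Q-wm\ge K$, and multiplying by $p$ gives
\begin{align}\label{dual}
\E\big[L^2/2-wR\big]\ge Kp .
\end{align}
This also holds for a rule with $p=0$: mix it with $\sigma=\nu$ and let the weight of the latter tend to zero.

\emph{Step 2: A potential function.} Let $\rho=G/2$ and $M=m_*+\iota/2$, so that $w=2(\rho-M)$. Define the positive constants
\[
(\alpha,b)=\begin{cases}(M,\;M), & \rho\ge M,\\ (\rho,\;2M-\rho), & \rho<M .\end{cases}
\]
In both cases,
\begin{align}\label{ab}
b\ge2M-\rho,\qquad \alpha b\le m_*^2+\rho\iota .
\end{align}
The first inequality is immediate. If $\rho\ge M$, the second follows from $M^2=m_*^2+\iota(m_*+\iota/4)$ and $m_*+\iota/4\le\rho$. If $\rho<M$, it follows from $\alpha b=m_*^2+\rho\iota-(m_*-\rho)^2$.

For $x\ge0$, put $\theta(x)=\min\{x/b,1\}$ and
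\[
h(x)=\alpha b\Big[1-\Big(1-\frac{x}{2b}\Big)_+^2\Big],
\]
where $(\cdot)_+$ is the positive part. The function $h$ is nonnegative and nondecreasing, and
\begin{align}\label{hbounds}
\alpha x-\frac{\alpha x^2}{4b}\le h(x)\le\alpha b\,\theta(x).
\end{align}
We claim that, for all $x,z\ge0$,
\begin{align}\label{hshift}
h(x+z)-h(x)\ge(1-\theta(x))\,h(z).
\end{align}
For $x\ge b$, this is monotonicity. For $x<b$, write $\hat x=x/(2b)$ and $\hat z=z/(2b)$, and divide by $\alpha b$. If $\hat x+\hat z\ge1$, the left side is $(1-\hat x)^2$ and the right side is at most $1-2\hat x$. If $\hat x+\hat z<1$, the left side minus the right side is
\[
\hat z(2-2\hat x-\hat z)-(1-2\hat x)\hat z(2-\hat z)=2\hat x\hat z(1-\hat z)\ge0 .
\]

\emph{Step 3: Verification.} Fix any rule and let
\[
f(x)=\E\big[xR+L^2/2-\rho L\big].
\]
We bound $f$ at $x=b$ and at $x=0$, and then interpolate. By (\ref{dual}), (\ref{ab}) and $\E[L]=\E[R]+\iota p$,
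\begin{align}\nonumber
f(b)&\ge(b-\rho+w)\E[R]+(K-\rho\iota)p\\
&=(b+\rho-2M)\E[R]+(m_*^2+\rho\iota)p\ \ge\ \alpha bp . \label{atb}
\end{align}
Next, we claim that
\begin{align}\label{at0}
f(0)+\E[h(L)]\ge0 .
\end{align}
If $\rho\ge M$, then by (\ref{hbounds}) and (\ref{dual}) the left side is at least
\[
\tfrac12\E\big[L^2/2-wL\big]\ge\tfrac12(K-w\iota)p\ge0 ,
\]
where the last step uses $w\le G$. If $\rho<M$, it is at least $\big(\tfrac12-\tfrac{\rho}{4b}\big)\E[L^2]$, which is nonnegative because $b>\rho$.

Now let the attempt begin at AoI $x$, and write $\theta=\theta(x)$. Since $f$ is affine and nondecreasing,
\[
f(x)\ge f(\theta b)=(1-\theta)f(0)+\theta f(b).
\]
Moreover,
\[
h(x')-h(x)\ge(1-\theta)h(L)-\theta\alpha b\chi .
\]
For $\chi=0$ this is (\ref{hshift}). For $\chi=1$ it follows from $x'=L$ and (\ref{hbounds}). Taking expectations and using (\ref{atb}) and (\ref{at0}), we obtain
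\begin{align}\label{drift}
\E\big[xR+L^2/2-\rho L+h(x')-h(x)\big]\ge0
\end{align}
for every $x\ge0$ and every rule.

For a causal policy, apply (\ref{drift}) to each attempt $j\le N$, conditionally on the past, and sum. Since $0\le h\le\alpha b$ and $t'\ge t$, we get $\E[\mathcal A]\ge\rho t-\alpha b$. Lemma~\ref{lem1} then gives $\delta\ge\rho=G/2$.
\end{Proof}

Inequality (\ref{dual}) also identifies the best static rule for a chain.

\begin{Theorem}\label{thm2}
For a chain, there are constants $W_1,\dots,W_{n-1}$ such that $G$ is attained by the rule that proceeds at checkpoint $k$ if and only if $Z_k<W_k$. In particular, these fixed deadlines give an average AoI of at most $2\Delta^*$.
\end{Theorem}
\begin{Proof}
Let $\Lambda(\sigma)=\E[L^2/2-wR-K\chi]$. Step~1 shows that $\Lambda\ge0$ for every rule and that $\Lambda(\sigma_i)\to0$. Minimizing $\Lambda$ is a finite-horizon stopping problem. Put $e_n(r)=\iota r+\E[I_0^2]/2-K$. For $k=n-1,\dots,1$, let $\xi_k=Z_{k+1}-Z_k$ and define
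\begin{align*}
c_k(r)&=\E\big[(r-w)\xi_k+\xi_k^2/2+e_{k+1}(r+\xi_k)\big],\\
e_k(r)&=\min\{0,c_k(r)\}.
\end{align*}
Thus $c_k(r)$ is the least extra cost of proceeding, relative to discarding, when $Z_k=r$. By backward induction, each $c_k$ is continuous, strictly increasing and unbounded above. Let $W_k=\inf\{r\ge0:c_k(r)\ge0\}$, and let $\sigma_W$ be the corresponding deadline rule.

For any rule $\sigma$, let $E_k$ be the event that it reaches checkpoint $k$ and acts against the deadline there. Telescoping the recursion gives
\[
\Lambda(\sigma)=\Lambda(\sigma_W)+\sum_{k<n}\E\big[|c_k(Z_k)|\,\mathbf 1_{E_k}\big].
\]
The sum therefore tends to zero along $\sigma_i$. No $Z_k$ has atoms, so $c_k(Z_k)\ne0$ almost surely, and hence $\Pr(\sigma_i\ne\sigma_W)\to0$. Since $L\le Z_\nu+I_0$ is square integrable, the values of $p$, $\E[R]$ and $\E[L^2]$ under $\sigma_i$ converge to those under $\sigma_W$. The limit of $p$ is at least $\E[Z_1]/m_*>0$. Now (\ref{static}) gives $G(\sigma_W)=G$.
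\end{Proof}

\begin{remark}
The two-operation model with $\tau>0$ is a chain, with $c_1(r)=rd+s/2-w\tau-K$. Substituting $m_*=\mu/p+\tau$ in (\ref{wK}) shows that the best fixed threshold satisfies
\[
W_1=G-\tau+\frac{(\mu/p)^2-s/2}{d},\qquad p=\Pr(A<W_1).
\]
This is the average AoI counterpart of the fixed point equation in \cite[Theorem~1]{ozel}.
\end{remark}

\subsection{An Example}\label{example}

Fix $\beta\in(0,1)$ and let $\epsilon\to0$ in the following two-operation model. The mean outage is $\iota=\epsilon^2$. The sensing time is $1$ with probability $\epsilon$, and $0$ otherwise. The transmission time is $1/\epsilon$ with probability $\beta\epsilon^2$, and $0$ otherwise. Then
\[
\mu,\tau,d\to0,\qquad v\to1,\qquad s,\eta\to\beta .
\]

Consider the following renewal policy. After each delivery, discard all packets up to and including the first one with $A\ge1$. Then sense once more and transmit. We have $\Pr(A\ge1)/\epsilon\to1$ and $\E[A\,|\,A\ge1]\to1$. Apply (\ref{moments}) with $R=A$ and with $\mathbf 1\{A\ge1\}$ in place of $\chi$. The first two moments of the discarding phase both tend to $1$. Hence $\E[Y]\to1$, $\E[Y^2]\to1+\beta$ and $\E[S]\to0$, so
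\begin{align}\label{exopt}
\Delta^*\le\frac{1+\beta}{2}+o(1).
\end{align}

For any static rule, let $y=\mu/p+d$ be its mean time between deliveries. Since $L^2\ge A^2+\chi D^2$, we have $\E[L^2]/p\ge vy+\eta$. By (\ref{static}), for small $\epsilon$,
\begin{align}\label{exstatic}
G(\sigma)\ge y-d+\frac v2+\frac{\eta}{2y}\ge\frac v2-d+\sqrt{2\eta}.
\end{align}
At $\beta=1/2$, this gives $G\ge3/2-o(1)$, whereas $\Delta^*\le3/4+o(1)$. This completes the proof of Theorem~\ref{thm1}.

The example also shows that the threshold must be tuned for average AoI. The peak-optimal threshold has $y\le2\mu+2\tau+\iota$, because the right side is the average peak AoI without discarding. Thus $y\to0$, and by (\ref{exstatic}) its average AoI tends to infinity.

\section{Average AoI Under Hybrid Rules}

This section concerns the two-operation model. After each delivery, a \emph{hybrid rule} \cite{ozel} discards $n_w$ packets and then transmits the first packet with $A<W_{th}$. The count $n_w$ may be drawn at random, independently of all durations. When $W_{th}=\infty$, we call it a \emph{counter rule}. A counter rule never measures a duration.

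\begin{Theorem}\label{thm3}
In the two-operation model, for all $\lambda>0$ and all laws of $C$ and $T$ with finite second moments, the infimum of the average AoI over counter rules is at most $\varphi\Delta^*$. The constant $\varphi=(1+\sqrt5)/2$ cannot be lowered, even if all hybrid rules are allowed.
\end{Theorem}
\begin{Proof}
Put $B=2\tau+2\mu+v$ and $y_0=d+\mu$. Fix a causal policy with $\delta<\infty$. Let $J=\sum_{j\le N}\chi_j$ and $k=\E[J]$. Along a subsequence of the sequence in Lemma~\ref{lem1}, $t/k$ tends to a limit $y$. Since $\E[t']=\mu\E[N]+dk\ge y_0k$, we have $y\in[y_0,\infty]$. We first show that $y$ is finite and that
\begin{align}
2\delta&\ge B+\eta/y, \label{lb1}\\
2\delta&\ge y+\eta_+/y. \label{lb2}
\end{align}

\emph{Step 1: The first lower bound.} In this model,
\[
2\mathcal A=\sum_{j\le N}\big(2x_j\chi_jT_j+2x_jA_j+L_j^2\big).
\]
A delivery in attempt $j$ advances the receiver's time stamp by $x_j$. Therefore $\sum_{j\le N}x_j\chi_j=t'-x_{N+1}$. The decision to transmit is independent of $T_j$, so
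\begin{align}\label{Tterm}
\E\sum_{j\le N}x_j\chi_jT_j=\tau t+o(t).
\end{align}
Next, $x_j\ge L_{j-1}$ for $j\ge2$ by (\ref{next}). Hence
\[
\E\sum_{j\le N}x_jA_j\ge\mu\,\E[t'-L_N]=\mu t+o(t).
\]
Finally, $L_j^2\ge A_j^2+\chi_jD_j^2$ gives
\[
\E\sum_{j\le N}L_j^2\ge v\mu\E[N]+sk=v\E[t']+\eta k .
\]
Adding the three terms and dividing by $t$ proves (\ref{lb1}).

\emph{Step 2: The second lower bound.} Let $\tilde\Delta$ be the AoI that would result if each packet were delivered at the start of its transmission. Then
\[
\mathcal A=\int_0^{t'}\tilde\Delta+\sum_{j\le N}x_j\chi_jT_j .
\]
The starts of the transmissions cut $[0,t']$ into $J+1$ pieces. On each piece, $\tilde\Delta$ rises with unit slope from a nonnegative value. Thus $2\int_0^{t'}\tilde\Delta$ is at least the sum of the squared lengths of the pieces.

Let $\Gamma$ denote the time within a piece that is not spent transmitting. The first piece has length $\Gamma$. Every other piece has length $T+\Gamma$ with $\Gamma\ge I_0$, so its squared length is at least $T^2+2TI_0+\Gamma^2$. By the Cauchy--Schwarz inequality,
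\[
\E\sum\Gamma^2\ge\frac{(\E\sum\Gamma)^2}{k+1}=\frac{(\E[t']-\tau k)^2}{k+1}.
\]
Writing $s'=\E[T^2]+2\tau\iota$ and using (\ref{Tterm}), we obtain
\[
2\E[\mathcal A]\ge2\tau t+s'k+\frac{(\E[t']-\tau k)^2}{k+1}+o(t).
\]
As $\delta$ is finite, so is $y$, and
\[
2\delta\ge2\tau+\frac{s'+(y-\tau)^2}{y}\ge y+\frac{s'}{y}.
\]
The outages are exponential, so $s'=s-2\iota^2$ and $\E[A^2]\ge\mu^2+\iota^2\ge2\mu\iota$. Hence $vd\ge2\iota^2$, which gives $s'\ge\eta$. Also $s'\ge0$, and (\ref{lb2}) follows.

\emph{Step 3: Choice of the counter.} For a real number $q\ge1$, consider the counter rule that senses $\lfloor q\rfloor$ or $\lceil q\rceil$ times per transmission, with mean $q$. The variance of this count is at most $q-1$. The rule has $\E[S]=\mu+\tau$, $\E[Y]=z\triangleq d+q\mu$ and
\begin{align*}
\Var(Y)&\le s-d^2+q(v\mu-\mu^2)+(q-1)\mu^2\\
&=vz+\eta-d^2-\mu^2 .
\end{align*}
By (\ref{renewal}), every $z\ge y_0$ thus yields a counter rule whose average AoI $g(z)$ satisfies
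\begin{align}\label{counter}
2g(z)\le B+z+\frac{\eta-d^2-\mu^2}{z}.
\end{align}

If $y\ge\varphi y_0$, choose $z=y/\varphi$. Since $\varphi=1+1/\varphi$,
\[
2g(z)\le\Big(B+\frac{\eta}{y}\Big)+\frac1\varphi\Big(y+\frac{\eta}{y}\Big)\le2\varphi\delta .
\]
If $y_0\le y<\varphi y_0$, choose $z=y_0$. In this case,
\[
y_0-\frac{d^2+\mu^2}{y_0}=\frac{2d\mu}{y_0}\le\frac{y_0}{2}\le\frac{y}{\varphi},
\]
and $0\le y/y_0-1<1/\varphi$ gives $\eta/y_0\le\eta/y+\eta_+/(\varphi y)$. Therefore
\[
2g(y_0)\le\Big(B+\frac{\eta}{y}\Big)+\frac1\varphi\Big(y+\frac{\eta_+}{y}\Big)\le2\varphi\delta .
\]
Taking the infimum over causal policies proves the upper bound.

\emph{Step 4: Sharpness.} Under a hybrid rule, $Y$ is the sum of three independent parts: $D$, the $n_w$ discarded times $A$, and the times $A$ of the thresholding phase. The variance of the second part is at least $\E[n_w]\Var(A)$, which is $v-\mu$ times its mean. For the third part, apply (\ref{moments}) with $R=A$. Its mean is $m=\mu/p\ge\mu$, and $\ell=\E[A\,|\,A<W_{th}]\le\mu$. Its variance is therefore
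\[
m(v+m-2\ell)\ge(v-\mu)m .
\]
With $z=\E[Y]$, it follows that
\[
\Var(Y)\ge s-d^2+(v-\mu)(z-d).
\]
By (\ref{renewal}), the average AoI is at least $z/2+\Var(Y)/(2z)$. In the example of Section~\ref{example} with small $\epsilon$, minimizing over $z$ shows that every hybrid rule has average AoI at least
\[
\frac{v-\mu}{2}+\sqrt{s-d^2-(v-\mu)d}=\frac12+\sqrt\beta-o(1).
\]
By (\ref{exopt}), the ratio to $\Delta^*$ is at least $(1+2\sqrt\beta)/(1+\beta)-o(1)$. At $\beta=\varphi^{-2}$, this lower bound tends to $\varphi$.
\end{Proof}

\begin{remark}
We have not used the expression for $\E[Y^2]$ in \cite[Section~IV]{ozel}. That expression is exact for a deterministic number of sensing operations. For a pure threshold rule, (\ref{moments}) shows that it is too small by $m(m+\mu-2\ell)$, in the notation of Step~4.
\end{remark}

\subsection{Discussion}\label{disc}

The example explains the two constants. Every transmission risks a very long delay, so the node should space its transmissions. Its only way to wait is to sense and discard, and time then passes in rare steps of unit length. A node that tracks the receiver's age waits for exactly one step. A counter waits for an approximately Poisson number of steps, and a static rule for an approximately geometric number. Theorems~\ref{thm1} and~\ref{thm3} show that no other instance of their respective models is less favorable.

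In this example, the policy behind (\ref{exopt}) has mean spacing $1$ in the limit, and (\ref{lb1}) and (\ref{lb2}) show that it is asymptotically optimal. By (\ref{exstatic}), a static rule with the same spacing has average AoI at least $(3+\beta)/2-o(1)$. The resulting ratio approaches $3$ for small $\beta$. Reproducing the optimal delivery rate therefore cannot prove Theorem~\ref{thm1}.

\section{Conclusions}

For programs with i.i.d.\ attempts and finite second moments, knowledge of the receiver's age can reduce the average AoI by at most a factor of two. For chains, fixed expiration times achieve this guarantee. In the two-operation model with Poisson energy arrivals, a recharge counter alone is within the golden ratio of every causal policy, and adding a threshold does not improve this worst case. Both constants are sharp. We have not determined whether the golden ratio extends to hybrid rules for longer programs, or what replaces the factor two when successive attempts are correlated.

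\end{document}
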